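\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\STV}{\mathrm{STV}}
\newcommand{\dmu}{\,\mathrm{d}\mu}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fh}{\widehat{f}}

\title{Robustness of Smoothed Total Variation Estimators\\ for Kernel Exponential Families: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum distance estimators can tolerate contaminated data when the distance is built from bounded test functions. Kanamori, Yokoyama and Kawashima established this for kernel exponential families and the smoothed total variation (STV) distance. Their proof treats three regularized estimators separately, and in finite dimensions it depends on the metric entropy of VC classes and on Dudley's entropy integral. In this paper, we prove their error bounds at full strength by a shorter and more elementary argument. A single test function handles all three estimators, and a union bound over pairs of vectors replaces the entropy theory. The only result used without proof is the textbook bound on uniform deviations by Rademacher averages. The constants are explicit. For the doubly penalized estimator, the argument also improves the infinite-dimensional rate from $n^{-1/6}$ to $n^{-1/5}$.
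\end{abstract}

\section{Introduction}

Suppose that we observe $n$ samples from a distribution within total variation (TV) distance $\varepsilon$ of a member of a statistical model. A robust estimator should recover that member with an error of order $\varepsilon$, plus a sampling error that vanishes as $n$ grows. This paper asks how little is needed to prove such a guarantee for exponential families.

\subsection{Background}

Kanamori, Yokoyama and Kawashima~\cite{KYK} fit a density proportional to $e^{f}$, where $f$ lies in a reproducing kernel Hilbert space (RKHS), by matching the expectations of sigmoid test functions $\sigma(u-b)$. The generator $f$ is regularized at a scale $r$ and the discriminator $u$ at a scale $U$. Using constraints or penalties for this purpose gives three estimators.

Their main result \cite[Theorems~10, 12 and~14]{KYK} bounds the TV error of these estimators. Apart from confidence and penalty terms, the bound is the sum of $\varepsilon$, a sampling error and a smoothing bias. The sampling error is $\sqrt{d/n}$ in dimension $d$, and $U/\sqrt n$ for a bounded kernel in any dimension. The bias is $r/U$ for two of the estimators and $(r/U)^{2/3}$ for the third. Theorem~\ref{thm:main} below contains all of these bounds, with bias $r/U$ throughout.

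\subsection{Related Works}

The proof has a deterministic part and a probabilistic part. For each, we describe the earlier arguments and the steps that we remove.

\subsubsection*{Minimum Distance Estimators and GANs}

Testing two densities on the set where one exceeds the other is the basis of the estimator of Yatracos~\cite{Yat}. Devroye and Lugosi~\cite{DL} apply it to finite-dimensional exponential families. Sigmoid discriminators were used for robust estimation by Gao et al.~\cite{Gao} and by Zhu, Jiao and Jordan~\cite{ZJJ}, who view the sigmoid as a random threshold.

The closest work is \cite{KYK} itself, and we know of no other proof of its theorems. We keep its idea of applying the sigmoid to a multiple of the log-likelihood ratio. In \cite{KYK}, each estimator has its own chain of inequalities. The third one needs a second STV distance with an auxiliary radius, which is optimized at the end. We observe that, for the multiplier $U/(3r)$, the generator's penalty pays for the discriminator's penalty. The auxiliary distance then disappears, and one calculation covers every case.

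\subsubsection*{Uniform Convergence without a Logarithm}

The deepest ingredient in \cite{KYK} is the uniform deviation bound $\sqrt{d/n}$ for half-spaces. A direct union bound loses a logarithmic factor. The usual remedy, quoted in \cite{KYK}, passes from the VC dimension to covering numbers~\cite{Dud,Hau} and then applies the entropy integral; see \cite{AHMW} for a recent account. Csik\'os and Mustafa~\cite{CM} give an elementary treatment of the more general relative approximation bound. They first prove a bound with the logarithm, deduce a packing lemma from it, and then chain over maximal packings.

We replace this route by Lemma~\ref{lem:sub}, whose proof is one union bound, and by the sum of a series. The summation over scales is still a form of chaining, but it requires no nets, packing bound or entropy integral. Distinguishing vectors by random coordinates is an idea of Dudley~\cite{Dud}. The cancellation of a moment generating function resembles the finite-class lemma for offset Rademacher averages~\cite{LRS}. We have not seen the two combined as in Lemma~\ref{lem:sub}.

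\subsubsection*{Organization}

Section~\ref{sec:setting} defines the estimators. Section~\ref{sec:det} gives the deterministic bound, and Section~\ref{sec:prob} controls the sampling error. Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:end} concludes. The proofs are collected in the Appendix.

\section{Statistical Model and Estimators}
\label{sec:setting}

\subsection{Notations and Definitions}

We write $Pg=\int g\,\mathrm{d}P$ and $\TV(P,Q)=\sup_{0\le g\le1}(P-Q)g$. If $P$ and $Q$ have densities $p$ and $q$ with respect to a measure $\mu$, then $\TV(P,Q)=\int(p-q)_+\dmu$.

Let $\cH$ be an RKHS of measurable functions with kernel $k$ and norm $\|\cdot\|$, and let $\cH_U=\{u\in\cH:\|u\|\le U\}$. The kernel exponential family consists of the distributions $P_f$ with densities
\[
 p_f=e^{f-A(f)},\qquad A(f)=\log\int e^f\dmu .
\]
Throughout, the parameter $f$ ranges over the elements of $\cH$ for which $A(f)$ is finite.

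Fix $r,U>0$ and let $\sigma(z)=1/(1+e^{-z})$. The STV distance is
\[
 \STV(P,Q)=\sup_{u\in\cH_U,\ b\in B}\,\bigl|(P-Q)\sigma(u-b)\bigr| .
\]
It satisfies the triangle inequality, and $\STV\le\TV\le1$. As in \cite{KYK}, the range $B$ of the offset depends on which of two settings we are in.
\begin{description}
\item[Setting (F):] $1\le d=\dim\cH<\infty$ and $B=\R$. The kernel may be unbounded.
\item[Setting (I):] $\sup_x k(x,x)\le1$ and $B=[-U,U]$. The dimension may be infinite.
\end{description}
The data obey the following contamination model.
\begin{description}
\item[Assumption (C):] $X_1,\dots,X_n$ are i.i.d.\ with law $P_\varepsilon$, and $\TV(P_{f_0},P_\varepsilon)\le\varepsilon$.
\end{description}
The empirical distribution is denoted by $P_n$. As usual, estimators and suprema are taken to be measurable.

\subsection{Regularized STV Learning}

The three estimators of \cite{KYK} are defined by
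\begin{align}
 \min_{f\in\cH_r}\ \STV(P_f,P_n)
 &\ \longrightarrow\ \fh_r, \label{eq:e1}\\
 \min_{f\in\cH}\ \STV(P_f,P_n)+\frac{\|f\|^2}{r^2}
 &\ \longrightarrow\ \fh_{\mathrm{reg},r}, \label{eq:e2}\\
 \min_{f\in\cH}\ \sup_{u\in\cH,\ b\in B}
 \Bigl\{(P_f-P_n)\sigma(u-b)-\frac{\|u\|^2}{U^2}\Bigr\}+\frac{\|f\|^2}{r^2}
 &\ \longrightarrow\ \check f_{\mathrm{reg},r}. \label{eq:e3}
\end{align}
We let $\fh$ stand for any of them. We set $\beta=0$ for \eqref{eq:e1}, and $\beta=1$ for \eqref{eq:e2} and \eqref{eq:e3}. The minima need not be attained: it is enough that $\fh$ is feasible and that its objective value is no larger than that of $f_0$.

\section{A Deterministic Error Bound}
\label{sec:det}

The results of this section hold for every sample and are proved in Appendix~\ref{app:det}. We begin with a test function that nearly attains the TV distance. This is the sigmoid case of the estimate behind \cite[Proposition~5]{KYK}, and we derive it from Bernoulli's inequality.

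\begin{lemma}\label{lem:test}
If $P$ and $Q$ have positive densities $p$ and $q$, then for every $c\ge1$,
\[
 \TV(P,Q)\le(P-Q)\,\sigma\Bigl(c\log\frac pq\Bigr)+\frac1c .
\]
\end{lemma}

In an exponential family, the log-likelihood ratio is an element of $\cH$ minus a constant. Inserting the test function with $c=U/(3r)$ into the objective gives the following bound.

\begin{proposition}\label{prop:det}
In Setting (F) or (I), suppose that $\|f_0\|\le r$. Each of the estimators \eqref{eq:e1}--\eqref{eq:e3} satisfies
\[
 \TV(P_{f_0},P_{\fh})\le\frac{3r}{U}+2\beta\frac{\|f_0\|^2}{r^2}+2\,\STV(P_{f_0},P_n).
\]
\end{proposition}

\section{Sampling Error of the STV Distance}
\label{sec:prob}

It remains to compare $P_n$ with $P_\varepsilon$. The proofs for this section are in Appendix~\ref{app:prob}.

\subsection{Rademacher Averages by Subsampling}

Let $\gamma$ be uniform on $\{-1,1\}^n$. For a nonempty bounded set $V\subset\R^n$, put
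\[
 W(V)=\E\sup_{v\in V}\langle\gamma,v\rangle .
\]
For $G\subset\{0,1\}^n$, let $\Pi_G(m)$ be the largest size of $\{(h_{i_1},\dots,h_{i_m}):h\in G\}$ over all choices of indices $i_1,\dots,i_m$, with repetitions allowed. The next lemma bounds the cost of thinning $G$ to $\Pi_G(m)$ elements.

\begin{lemma}\label{lem:sub}
For every nonempty $G\subset\{0,1\}^n$ and every integer $m\ge1$, there is a nonempty $G'\subset G$ such that $|G'|\le\Pi_G(m)$ and
\[
 W(G)\le W(G')+\sqrt{\frac{2n}{m}}\,\log|G| .
\]
\end{lemma}

When $m$ runs through a geometric sequence and $\Pi_G$ grows polynomially, these costs are summable. This gives the classical logarithm-free bound.

\begin{lemma}\label{lem:growth}
Let $F\subset\{0,1\}^n$ be nonempty and let $D\ge1$ be an integer. If $\Pi_F(m)\le(em/D)^D$ for all $m\ge D$, then $W(F)\le13\sqrt{Dn}$.
\end{lemma}

\subsection{Uniform Deviation of the Test Functions}

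We quote one standard result, which follows from symmetrization and McDiarmid's inequality \cite[Theorem~3.3]{MRT}. Let $\cG$ be any class of $[0,1]$-valued functions, and let $\cG_X=\{(g(X_1),\dots,g(X_n)):g\in\cG\}$. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:sym}
 \sup_{g\in\cG}(P_\varepsilon-P_n)g\le\frac2n\,\E\,W(\cG_X)+\sqrt{\frac{\log(1/\delta)}{2n}} .
\end{equation}
We use the following classes $\cG$ and constants $\kappa$:
\begin{align*}
 \text{(F):}\quad&\cG=\{\psi\circ u:\ u\in\cH,\ \psi:\R\to[0,1]\text{ nondecreasing}\}, &\kappa&=26\sqrt{d+1};\\
 \text{(I):}\quad&\cG=\{\sigma(u-b):\ u\in\cH_U,\ |b|\le U\}, &\kappa&=U.
\end{align*}
In both settings, $\cG$ contains all test functions of the STV distance.

\begin{proposition}\label{prop:dev}
In Setting (F) or (I), under Assumption (C), with probability at least $1-\delta$,
\[
 \sup_{g\in\cG}\bigl|(P_{f_0}-P_n)g\bigr|\le\varepsilon+\frac{\kappa}{\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2n}} .
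\]
\end{proposition}

\section{Estimation Error for Kernel Exponential Families}
\label{sec:main}

The two propositions combine to give the main theorem. See Appendix~\ref{app:main} for the proofs.

\subsection{Regularized Estimators}

\begin{theorem}\label{thm:main}
Suppose that Assumption (C) holds, that $\|f_0\|\le r$, and that $\delta\in(0,1)$. With probability at least $1-\delta$, each of the estimators \eqref{eq:e1}--\eqref{eq:e3} satisfies
\[
 \TV(P_{f_0},P_{\fh})\le
 2\varepsilon+\frac{3r}{U}+2\beta\frac{\|f_0\|^2}{r^2}+\frac{2\kappa}{\sqrt n}+\sqrt{\frac{2\log(1/\delta)}{n}},
\]
where $\kappa=26\sqrt{d+1}$ in Setting (F) and $\kappa=U$ in Setting (I).
\end{theorem}

Setting (F) gives Theorems~10 and~12 of \cite{KYK}, and Setting (I) gives their Theorem~14. To recover the bounds stated there for \eqref{eq:e3}, use $\TV\le1$ and $\min\{1,r/U\}\le(r/U)^{2/3}$. We require neither $U\ge2r$ nor finiteness of $\mu$.

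\begin{corollary}\label{cor:rates}
Under the assumptions of Theorem~\ref{thm:main}, the following hold with probability at least $1-\delta$. The implied constants depend only on $\delta$ and $\|f_0\|$, and in (ii) on $r$.
\begin{enumerate}
\item[(i)] In Setting (F) with $r\ge n^{1/4}$ and $U\ge r\sqrt n$, all three estimators have TV error $O(\varepsilon+\sqrt{d/n})$.
\item[(ii)] In Setting (I) with $r$ fixed and $U=n^{1/4}$, the estimator $\fh_r$ has TV error $O(\varepsilon+n^{-1/4})$.
\item[(iii)] In Setting (I) with $r=n^{1/10}$ and $U=n^{3/10}$, both $\fh_{\mathrm{reg},r}$ and $\check f_{\mathrm{reg},r}$ have TV error $O(\varepsilon+n^{-1/5})$.
\end{enumerate}
\end{corollary}

\begin{remark}
For $\check f_{\mathrm{reg},r}$ in Setting (I), the rate in \cite[Corollary~15]{KYK} is $\varepsilon+n^{-1/6}$. The gain in (iii) comes from the term $\|\fh\|^2/r^2$ of the objective, which the earlier proof discards at the point where we use it.
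\end{remark}

\subsection{The Estimator without Smoothing}

The class $\cG$ of Setting (F) also contains step functions, so we obtain \cite[Theorem~9]{KYK} as well.

\begin{corollary}\label{cor:step}
Let $\widetilde{\cH}\supset\cH$ be an RKHS of finite dimension $\widetilde d\ge1$, and put
\[
 T(P,Q)=\sup_{u\in\widetilde{\cH}_U,\ b\in\R}\bigl|(P-Q)\one[u\ge b]\bigr| .
\]
If $\bar f$ minimizes $T(P_f,P_n)$ over $f\in\cH$ and Assumption (C) holds, then with probability at least $1-\delta$,
\[
 \TV(P_{f_0},P_{\bar f})\le2\varepsilon+52\sqrt{\frac{\widetilde d+1}{n}}+\sqrt{\frac{2\log(1/\delta)}{n}} .
\]
\end{corollary}

\section{Concluding Remarks}
\label{sec:end}

We derived the robustness of STV learning from one test function and one uniform deviation bound. In finite dimensions, the only geometric input is the number of cells of a hyperplane arrangement. By Sauer's lemma, Lemma~\ref{lem:growth} applies to every VC class, so it may shorten the analysis of other minimum distance estimators. The further results of \cite{KYK}, on parameter estimation and Monte Carlo approximation, are not treated here, and we do not claim that the infinite-dimensional rates are optimal.

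\appendix

\section{Proofs for Section~\ref{sec:det}}
\label{app:det}

\subsection{Proof of Lemma~\ref{lem:test}}
\begin{proof}
Let $t=\max\{p/q,q/p\}$. Checking the cases $p\ge q$ and $p<q$, and using $t^c\ge1+c(t-1)$, we get
\[
 (p-q)_+-(p-q)\,\sigma\Bigl(c\log\frac pq\Bigr)=\min\{p,q\}\,\frac{t-1}{1+t^c}\le\frac qc .
\]
Integrate with respect to $\mu$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:det}}
\begin{proof}
Put $\Delta=\STV(P_{f_0},P_n)\le1$ and $c=U/(3r)$. We may assume $c\ge1$, since otherwise the bound exceeds $1$. Let $\alpha=1$ for \eqref{eq:e3} and $\alpha=0$ otherwise, so that $\alpha\le\beta$. All three objectives equal $L(f)+\beta\|f\|^2/r^2$, where
\[
 L(f)=\sup_{u\in\cH_U,\ b\in B}\Bigl\{(P_f-P_n)\sigma(u-b)-\alpha\frac{\|u\|^2}{U^2}\Bigr\}\ge0 .
\]
Indeed, $\sigma(-z)=1-\sigma(z)$ removes the absolute value from $\STV$. In \eqref{eq:e3}, any $u\notin\cH_U$ gives a negative value, whereas $u=0$ gives zero. Comparing $\fh$ with $f_0$ yields
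\begin{equation}\label{eq:basic}
 L(\fh)+\beta\frac{\|\fh\|^2}{r^2}\le\Delta+\beta\frac{\|f_0\|^2}{r^2}.
\end{equation}
Thus $\|\fh\|\le\sqrt2\,r$ if $\beta=1$, while $\|\fh\|\le r$ by the constraint if $\beta=0$. In either case $\|\fh-f_0\|\le3r$.

Take $u=c(\fh-f_0)$ and $b=c(A(\fh)-A(f_0))$, so that $u-b=c\log(p_{\fh}/p_{f_0})$ and $u\in\cH_U$. Also $b\in B$, because in Setting (I) we have $|A(\fh)-A(f_0)|\le\sup_x|\fh(x)-f_0(x)|\le\|\fh-f_0\|\le3r$. Now apply Lemma~\ref{lem:test}, the definitions of $\Delta$ and $L$, and finally \eqref{eq:basic}:
\begin{align*}
 \TV(P_{f_0},P_{\fh})-\frac{3r}{U}
 &\le(P_{\fh}-P_{f_0})\sigma(u-b)
 \le\Delta+L(\fh)+\alpha\frac{\|\fh-f_0\|^2}{9r^2}\\
 &\le\Delta+L(\fh)+\beta\frac{\|\fh\|^2+\|f_0\|^2}{r^2}
 \le2\Delta+2\beta\frac{\|f_0\|^2}{r^2}.\qedhere
\end{align*}
\end{proof}

\section{Proofs for Section~\ref{sec:prob}}
\label{app:prob}

\subsection{Proof of Lemma~\ref{lem:sub}}
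\begin{proof}
Draw $m$ indices uniformly from $\{1,\dots,n\}$, independently of each other and of $\gamma$. Write $h\sim h'$ if $h,h'\in G$ agree at all these indices. Let $G'$ consist of the lexicographically first vector of each equivalence class. Then $|G'|\le\Pi_G(m)$, the set $G'$ is independent of $\gamma$, and
\[
 W(G)\le\E\,W(G')+\E M,\qquad\text{where } M=\max_{h\sim h'}\langle\gamma,h-h'\rangle .
\]
If $h$ and $h'$ differ in $s$ coordinates, then
\[
 \Pr(h\sim h')=(1-s/n)^m\le e^{-sm/n},\qquad
 \E e^{\lambda\langle\gamma,h-h'\rangle}=(\cosh\lambda)^s\le e^{s\lambda^2/2}.
\]
For $\lambda=\sqrt{2m/n}$, the product of these two quantities is at most $1$, whatever the value of $s$. By Jensen's inequality and independence,
\[
 e^{\lambda\E M}\le\E e^{\lambda M}\le\sum_{h,h'\in G}\Pr(h\sim h')\,\E e^{\lambda\langle\gamma,h-h'\rangle}\le|G|^2 .
\]
Hence $\E M\le\sqrt{2n/m}\,\log|G|$. Choose an outcome of the indices for which $W(G')$ is at least its mean.
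\end{proof}

\subsection{Proof of Lemma~\ref{lem:growth}}
\begin{proof}
Let $a_j$ be the maximum of $W(G)$ over nonempty $G\subset F$ with $|G|\le(4^je)^D$. Then $a_j=W(F)$ for large $j$. The usual finite-class bound
\[
 e^{\lambda W(G)}\le\sum_{h\in G}\E e^{\lambda\langle\gamma,h\rangle}\le|G|\,e^{n\lambda^2/2}
\]
with $\lambda=\sqrt{2D/n}$ gives $a_0\le\sqrt{2Dn}$. For $j\ge1$, Lemma~\ref{lem:sub} with $m=4^{j-1}D$ produces a subset of size at most $\Pi_F(m)\le(4^{j-1}e)^D$. Therefore
\[
 a_j\le a_{j-1}+\sqrt{2Dn}\;\frac{1+j\log4}{2^{j-1}} .
\]
Summing over $j$, we obtain $W(F)\le(3+4\log4)\sqrt{2Dn}\le13\sqrt{Dn}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dev}}
\begin{proof}
Every $g\in\cG$ satisfies $|(P_{f_0}-P_\varepsilon)g|\le\varepsilon$, and $\cG$ is closed under $g\mapsto1-g$. By \eqref{eq:sym}, it suffices to show that $W(\cG_X)\le\kappa\sqrt n/2$ for every fixed sample.

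\emph{Setting (F).} Let $F$ be the set of vectors $(\one[u(X_i)>b])_{i\le n}$ with $u\in\cH$ and $b\notin\{u(X_1),\dots,u(X_n)\}$. For nondecreasing $\psi$, the identity $\psi(z)=\int_0^1\one[\psi(z)>t]\,\mathrm{d}t$ shows that $\cG_X$ lies in the convex hull of $F$. Thus $W(\cG_X)\le W(F)$.

Any $m$ sample points define $m$ hyperplanes $\{(u,b):u(X_i)=b\}$ in the space $\cH\times\R$ of dimension $D=d+1$. The corresponding coordinates of a vector in $F$ depend only on the open cell containing $(u,b)$. Hence $\Pi_F(m)$ is at most the largest number $N(m,D)$ of cells cut out by $m$ hyperplanes in $\R^D$. We recall the classical count. A new hyperplane splits one cell for each piece into which the earlier ones divide it, so $N(m,D)\le N(m-1,D)+N(m-1,D-1)$, with $N(0,D)=N(m,0)=1$. For $m\ge D$ it follows that
\[
 \Pi_F(m)\le\sum_{j=0}^D\binom mj\le\Bigl(\frac mD\Bigr)^D\Bigl(1+\frac Dm\Bigr)^m\le\Bigl(\frac{em}{D}\Bigr)^D .
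\]
Lemma~\ref{lem:growth} gives $W(F)\le13\sqrt{(d+1)n}$, as required.

\emph{Setting (I).} We use the contraction principle of Ledoux and Talagrand, and include its standard proof (cf.\ \cite[Lemma~5.7]{MRT}). Since $\sigma$ is $\frac14$-Lipschitz, bounded families of reals $(a_\theta)$ and $(t_\theta)$ satisfy
\begin{align*}
 2\,\E\sup_\theta\{a_\theta+\gamma_i\sigma(t_\theta)\}
 &=\sup_{\theta,\theta'}\{a_\theta+a_{\theta'}+\sigma(t_\theta)-\sigma(t_{\theta'})\}\\
 &\le\sup_{\theta,\theta'}\{a_\theta+a_{\theta'}+\tfrac14|t_\theta-t_{\theta'}|\}
 =2\,\E\sup_\theta\{a_\theta+\tfrac14\gamma_it_\theta\}.
\end{align*}
The last step uses the symmetry between $\theta$ and $\theta'$ to drop the absolute value. Apply this with $\theta=(u,b)$ to each $i$ in turn, conditionally on the other signs. We get
\[
 W(\cG_X)\le\frac14\,\E\sup_{u,b}\sum_i\gamma_i(u(X_i)-b)
 =\frac U4\,\E\Bigl[\Bigl\|\sum_i\gamma_ik(X_i,\cdot)\Bigr\|+\Bigl|\sum_i\gamma_i\Bigr|\Bigr]
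 \le\frac{U\sqrt n}{2},
\]
because each of the two terms in brackets has second moment at most $n$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}
\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}}
\begin{proof}
In Proposition~\ref{prop:det}, bound $\STV(P_{f_0},P_n)$ by Proposition~\ref{prop:dev}. This proves the theorem. The corollary follows by substituting the stated values of $r$ and $U$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:step}}
\begin{proof}
We follow the argument of Yatracos~\cite{Yat}. The distance $\TV(P_{f_0},P_{\bar f})$ is attained on the set $\{\bar f-f_0\ge A(\bar f)-A(f_0)\}$. After a positive rescaling, this set has the form $\{u\ge b\}$ with $u\in\widetilde{\cH}_U$. Therefore
\[
 \TV(P_{f_0},P_{\bar f})\le T(P_{f_0},P_n)+T(P_{\bar f},P_n)\le2\,T(P_{f_0},P_n).
\]
Apply Proposition~\ref{prop:dev} to $\widetilde{\cH}$ in Setting (F).
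\end{proof}

\end{document}
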